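\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\hW}{\widehat{W}_N}

\title{Consistency from Aggregate Observations via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhang, Charoenphakdee, Wu, and Sugiyama that maximum
likelihood estimation from aggregate observations is \emph{consistent up to an
equivalence relation}. Its standard proof, due to Wald, applies a law of large
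numbers to local suprema of the log-likelihood. We give a half-page proof under
the same conditions that needs no law of large numbers. A single \emph{discount}
makes all square-root likelihood ratios bounded, and Markov's inequality then
controls the sample. We also obtain the equivalence classes for mean and rank
observations, and the permutation invariance of triplet comparison, in a few lines
each. In these three settings the discount can be omitted, and the same proof gives
exponentially small error probabilities.
\end{abstract}

\section{Introduction}

Labels are sometimes recorded only for \emph{sets} of instances. A data holder may
publish a group average, or an annotator may only say which of two items is larger.
Such data need not determine the individual-level model, so the appropriate
guarantee is that an estimator approaches the set of parameters that cannot be
distinguished from the truth. \citet{zhang2020} called this \emph{consistency up to
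an equivalence relation}. Their main theoretical result (their Proposition~5) gives
four conditions under which the maximum likelihood estimator (MLE) has this
property. Their Propositions~6--8 apply it to triplet comparison, mean observation,
and rank observation.

For the general result, they appeal to \citet{wald1949} and
\citet[Theorem~5.14]{vaart2000}. That argument shrinks a ball around each wrong
parameter until the supremum of the log-likelihood ratio over the ball has a
negative, possibly infinite, mean. It then takes a finite cover and applies a law
of large numbers on each ball. The simplest versions we know are those of
\citet{vaart2000} and \citet[Section~2.1]{chen2017}. \citet{redner1981} treated
nonidentifiable models, \citet{hess1996} used a law of large numbers for
epi-convergence, and \citet{reverbel2026} recently extended Wald's theorem to
blocks of observations.

Another classical approach applies Markov's inequality to a power of the likelihood
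ratio, usually its square root \citep{chernoff1952,ibragimov1981}. It is more
direct, but it needs a finite moment of the local supremum of that ratio.
\citet{zhang2020} assume only a \emph{logarithmic} moment, and under their
conditions every positive moment can be infinite (Appendix~\ref{app:examples}).

Our aim is to make the direct approach prove the whole theorem. First, we remove
the moment obstruction by one explicit discount factor. Its construction is the
familiar one behind the de la Vall\'ee Poussin criterion for uniform integrability,
and it plays the role that truncation plays in proofs of the weak law. We have not
seen it used to prove Wald's theorem. The shrinking balls and the finite cover
remain Wald's. Second, we derive the three applications by comparing distributions,
without expanding any expected loss. Section~\ref{sec:consistency} specifies in
what sense the general proof is simpler.

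\section{Problem setting}
\label{sec:problem}

This section recalls the model of \citet{zhang2020}.

\subsection{Notation}

An observation is $S=(X_{1:K},Y)$, where $X_{1:K}$ are feature vectors and
$Y=T(Z_{1:K})$ aggregates their hidden targets. The parameter $W$ lies in a metric
space $(\sW,d)$, and its true value is $W_0$. We write
$p_W(S)=p(Y\mid X_{1:K};W)$ for the conditional density with respect to a fixed
$\sigma$-finite measure. For $U\subseteq\sW$, let $p_U=\sup_{W\in U}p_W$.
Probabilities and expectations are taken under $W_0$, and we discard the null set
where $p_{W_0}=0$. Finally, $a^+=\max\{a,0\}$.

\subsection{Assumptions}

\begin{assumption}[Sampling]
The observations $S^{(1)},\dots,S^{(N)}$ are independent copies of $S$. Within a
set, the pairs $(X_i,Z_i)$ are i.i.d., and the law of $X_i$ does not depend on $W$.
\end{assumption}

The second sentence is needed only in Section~\ref{sec:realizations}. Put
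\[
  \ell(W)=\E[\log p_W],
  \qquad
  \ell_N(W)=\frac1N\sum_{i=1}^N\log p_W(S^{(i)}).
\]

\begin{definition}[Consistency up to $\sim$]
Write $W\sim W'$ if $\ell(W)=\ell(W')$, and let $[W_0]$ be the class of $W_0$. An
estimator $\hW$ is \emph{consistent up to $\sim$} if $d(\hW,[W_0])\to0$ in
probability.
\end{definition}

\section{Proposed method}
\label{sec:method}

We work with the \emph{square-root likelihood ratio} and its suprema,
\[
  q_W=\sqrt{p_W/p_{W_0}},\qquad q_U=\sup_{W\in U}q_W .
\]
Since $p_W$ is a density, $\E[q_W^2]\le1$. The following standard fact says that
the mean of $q_W$, the Hellinger affinity, detects equivalence. All proofs are in
Appendix~\ref{app:proofs}.

\begin{proposition}[Affinity detects equivalence]
\label{prop:affinity}
Suppose that $\ell(W_0)$ is finite. If $W\in[W_0]$, then $q_W=1$ almost surely.
Otherwise $\E[q_W]<1$. In particular, $W\in[W_0]$ if and only if $W$ and $W_0$
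almost surely give the same law of $Y$ given $X_{1:K}$.
\end{proposition}

A product of $N$ independent copies of a nonnegative variable with mean below one
is exponentially small with high probability. We would like to apply this to $q_U$
for a small ball $U$ around a wrong parameter, but $\E[q_U]$ may be infinite. We
therefore use
\[
  q_U\,e^{-H/k},
  \qquad\text{where}\quad
  H=\sum_{j\ge1}(\log q_{\sW}-M_j)^+
\]
and the thresholds $M_j$ increase rapidly. The \emph{discount} $H$ has arbitrarily
small mean, yet every fraction $H/k$ of it makes $q_Ue^{-H/k}$ bounded. Hence one
discount serves all wrong parameters, however close their affinities are to one.

\section{Consistency of the maximum likelihood estimator}
\label{sec:consistency}

We can now state the main theorem, which is Proposition~5 of \citet{zhang2020}.

\begin{proposition}[Consistency up to $\sim$]
\label{prop:main}
An estimator $\hW$ is consistent up to $\sim$ under the following conditions.
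\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item $\sW$ is compact.
\item For each $W$, $\limsup_{V\to W}p_V\le p_W$ almost surely. The null set may
depend on $W$.
\item For each $W$ and all sufficiently small open balls $U$ centered at $W$, the
function $p_U$ is measurable and $\E[(\log p_U)^+]<\infty$.
\item $\ell_N(\hW)\ge\ell_N(W_0')-\delta_N$ for some $W_0'\in[W_0]$ and some random
variables $\delta_N$ that tend to zero in probability.
\end{enumerate}
\end{proposition}

\citet{zhang2020} define $\ell$ by the conditional density but write (B) and (C)
with the joint density. Our proof works with either density, provided that the same
one is used throughout. Their mixed formulation also implies the one above whenever
$\E[(-\log p(X_{1:K}))^+]<\infty$. Without some such restriction the mixed
formulation is false (Appendix~\ref{app:examples}).

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the two proofs.} Both use a finite cover by balls.}
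\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Wald's proof & This proof\\
\midrule
Detect a wrong parameter & $\E[\log q_W]\in[-\infty,0)$ & $\E[q_W]<1$\\
Prepare the ratios & none & one discount $H$\\
Shrink the ball & extended-valued monotone limit & bounded convergence\\
Control the sample & extended-valued law of large numbers & Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} compares the arguments. The simplification is in the
prerequisites: a three-line construction replaces the one probabilistic limit
theorem in Wald's proof, and no sample average has to be shown to converge. For a
reader who counts the law of large numbers as free, the two general proofs have
about the same length, and we claim no gain on that measure. Our proof also uses
that the model is correctly specified, which the theorem assumes but which Wald's
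method can do without.

When the ratios have an integrable supremum, the discount is unnecessary. What
remains is the classical square-root argument, with its stronger conclusion.

\begin{proposition}[Exponential convergence]
\label{prop:rate}
Assume (A)--(D) with $\delta_N=0$, and suppose that $\ell(W_0)$ and $\E[q_{\sW}]$
are finite. For every $\rho>0$ there are $J<\infty$ and $c>0$ such that
$\Prob(d(\hW,[W_0])\ge\rho)\le Je^{-cN}$ for all $N$.
\end{proposition}

\section{Realizations}
\label{sec:realizations}

We next recover Propositions~6--8 of \citet{zhang2020}. The statements about
$[W_0]$ require none of (A)--(D). As in that paper, they become consistency
statements when combined with Proposition~\ref{prop:main}.

In all three models, $\ell(W_0)$ is finite and $q_{\sW}$ has an integrable upper
bound. If $Y$ is binary, then $-\log2\le\ell(W_0)\le0$ and
$q_{\sW}\le p_{W_0}^{-1/2}$, whose mean is
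$\E\sum_y p(y\mid X_{1:K};W_0)^{1/2}\le\sqrt2$. If $Y$ is conditionally Gaussian
with fixed variance, let $\xi\sim\mathcal N(0,1)$ be its standardized residual
under $W_0$. Then $\log p_{W_0}$ is a constant minus $\xi^2/2$, and
$q_{\sW}\le e^{\xi^2/4}$, whose mean is $\sqrt2$. So no discount is needed, and
under (A)--(C) Proposition~\ref{prop:rate} applies to the exact MLE.

\subsection{Classification via triplet comparison}

Here $Z\in\{1,\dots,C\}$, and $Y$ indicates whether $D(Z_1,Z_2)<D(Z_1,Z_3)$ for a
dissimilarity $D$ between classes.

\begin{proposition}[Triplets cannot detect a relabeling]
\label{prop:triplet}
Let $\pi$ be a permutation with $D(\pi(i),\pi(j))=D(i,j)$ for all $i,j$. If
$p(Z=\pi(i)\mid X;W)=p(Z=i\mid X;W_0)$ almost surely for all $i$, then $W\in[W_0]$.
\end{proposition}

Every permutation qualifies for $D(i,j)=\mathbf 1\{i\ne j\}$, the choice in the
experiments of \citet{zhang2020}. They assume the invariance of $D$ in their proof,
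although not in their statement. It cannot be omitted: if $Z=X$ is uniform on
$\{1,2,3\}$ and $D(i,j)=|i-j|$, exchanging the labels $2$ and $3$ changes $Y$ at
$X_{1:3}=(1,2,3)$.

\subsection{Regression via mean/rank observation}

Let $Z_i=f(X_i;W)+\varepsilon_i$ with independent $\mathcal N(0,\sigma^2)$ noise
and fixed $\sigma>0$. The \textbf{mean observation} is $Y=K^{-1}\sum_iZ_i$, and the
\textbf{rank observation} is $Y=\mathbf 1\{Z_1>Z_2\}$.

\begin{proposition}[Means determine $f$, and ranks determine it up to a constant]
\label{prop:regression}
Let $\Delta=f(\cdot\,;W)-f(\cdot\,;W_0)$. For mean observations, $W\in[W_0]$ if and
only if $\Delta(X)=0$ almost surely. For rank observations, $W\in[W_0]$ if and only
if $\Delta(X)$ is almost surely constant.
\end{proposition}

\section{Conclusions}

One discount extends the square-root likelihood argument to models whose local
suprema have only a logarithmic moment. This proves the consistency theorem for
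aggregate observations without a law of large numbers. The statements for triplet,
mean, and rank observations then follow from symmetry and independence.

\appendix
\section*{Appendix}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:affinity}}

\begin{proof}
From $\log t\le t-1$ and $\E[q_W^2]\le1$,
\[
  \ell(W)-\ell(W_0)=2\E[\log q_W]\le2(\E[q_W]-1)\le-\E[(q_W-1)^2].
\]
If the left side is zero, then $q_W=1$ almost surely. If it is nonzero, then $q_W$
is not almost surely $1$, so the right side is negative and $\E[q_W]<1$. For the
last claim, a probability density that agrees with another wherever the latter is
positive has no mass left elsewhere.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
By (C), $\ell<\infty$. If $\ell(W_0)=-\infty$, then
$\log p_W\le\log p_{W_0}+q_W^2$ gives $[W_0]=\sW$, and we are done. Otherwise
Proposition~\ref{prop:affinity} applies, and it lets us take $W_0'=W_0$ in (D). Fix
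$\epsilon,\rho>0$.

\textbf{The discount.}
Finitely many balls from (C) cover $\sW$, so $G=\log q_{\sW}\ge0$ is measurable and
integrable. Choose $M_1\le M_2\le\cdots$ with $\E[(G-M_j)^+]\le\epsilon2^{-j}$, and
put $H=\sum_j(G-M_j)^+$. Then $\E[H]\le\epsilon$. The first $k$ terms give
$H\ge k(G-M_k)$, so almost surely
\begin{equation}
\label{eq:bounded}
  q_{\sW}\,e^{-H/k}\le e^{M_k}\qquad\text{for every integer }k\ge1.
\end{equation}

\textbf{One ball.}
For $W\notin[W_0]$, choose $k$ with $\E[q_W]<e^{-3/k}$. As balls $U$ shrink to $W$,
(B) gives $q_U\downarrow q_W$ almost surely. By \eqref{eq:bounded} and bounded
convergence, one of these balls satisfies $\E[r]<e^{-3/k}$, where $r=q_Ue^{-H/k}$.
On the event
\begin{equation}
\label{eq:event}
  \hW\in U,\qquad \delta_N\le 2/k,\qquad \sum_{i=1}^NH(S^{(i)})\le N,
\end{equation}
condition (D) gives $\prod_i r(S^{(i)})\ge e^{-N\delta_N/2}e^{-N/k}\ge e^{-2N/k}$.
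By Markov's inequality and independence, \eqref{eq:event} has probability at most
$e^{2N/k}(\E[r])^N\le e^{-N/k}$.

\textbf{All balls.}
Cover the compact set $\{W:d(W,[W_0])\ge\rho\}$ by $J$ such balls, with integers
$k_1,\dots,k_J$. The last condition in \eqref{eq:event} is the same for all of
them, and by Markov's inequality it fails with probability at most $\epsilon$.
Hence
\begin{equation}
\label{eq:final}
  \Prob\bigl(d(\hW,[W_0])\ge\rho\bigr)
  \le\epsilon+\sum_{j=1}^J\Bigl(\Prob(\delta_N>2/k_j)+e^{-N/k_j}\Bigr).
\end{equation}
The balls do not depend on $N$. Let $N\to\infty$, and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
Take $H=0$ above, and use domination by $q_{\sW}$ in place of \eqref{eq:bounded}.
Then \eqref{eq:final} holds with $\epsilon=0$ and $\delta_N=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:triplet}}

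\begin{proof}
Given $X_{1:3}$, applying $\pi$ to labels drawn under $W_0$ produces labels drawn
under $W$ and leaves $Y$ unchanged. Apply Proposition~\ref{prop:affinity}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regression}}

\begin{proof}
Let $s=\sum_ia_if(X_i;W)$, with $a=(1/K,\dots,1/K)$ for means and $a=(1,-1)$ for
ranks. The conditional law of $Y$ is $\mathcal N(s,\sigma^2/K)$ in the first case
and $\mathrm{Bernoulli}(\Phi(s/(\sqrt2\sigma)))$ in the second, where $\Phi$ is the
standard normal distribution function. Either law determines $s$. By
Proposition~\ref{prop:affinity},
\[
  W\in[W_0]\iff\sum_ia_i\Delta(X_i)=0\quad\text{almost surely}.
\]
If this equation holds, independence and Fubini's theorem let us fix values of
$X_{2:K}$ for which it holds for almost every $X_1$. Thus $\Delta(X)$ is almost
surely a constant $c$. A constant $c$ solves the equation exactly when
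$c\sum_ia_i=0$. This forces $c=0$ for means and allows every $c$ for ranks.
\end{proof}

\section{The integrability condition}
\label{app:examples}

One family of models justifies our two remarks about (C). It is not used in the
proofs.

Fix integers $n_j\ge2$ and disjoint intervals $I_j\subset\R$ of length $n_j$, for
$j\ge1$. With probability $2^{-j}$, draw $X$ uniformly from $I_j$. Let $K=2$ and
$Y=Z_1$. The parameters are $W_0$, $W_\infty$, and the pairs $(j,m)$ with
$1\le m\le n_j$. Given $X$, the target $Z$ is uniform on $[0,1)$ under $W_0$ and
uniform on $[0,2)$ under $W_\infty$. The pair $(j,m)$ acts like $W_\infty$ unless
$X\in I_j$, in which case $Z$ has density
\[
  \frac14+\frac{n_j}2\,\mathbf 1\{m-1\le n_jz<m\},\qquad 0\le z<2.
\]
To define the metric, place $W_\infty$ at $0$, the pairs at $1,1/2,1/3,\dots$, and
$W_0$ at $2$ on the real line. Then $\sW$ is compact and countable. At each
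observation only finitely many pairs differ from $W_\infty$, so the likelihood is
continuous and an exact MLE exists. Thus (A), (B), and (D) hold. Moreover,
$\ell(W_0)=0$, $[W_0]=\{W_0\}$, and $p_{\sW}\le n_j$ when $X_1\in I_j$.

\textbf{The undiscounted argument can fail.}
Take $n_j=2^{j^2}$. Condition (C) holds because $\sum_j2^{-j}\log n_j<\infty$. Any
ball $U$ around $W_\infty$ contains all pairs with $j\ge j_0$, for some $j_0$. Hence
$\E[q_U^t]\ge\sum_{j\ge j_0}2^{-j}(n_j/2)^{t/2}=\infty$ for every $t>0$.

\textbf{Joint and conditional densities cannot be mixed freely.}
Take $n_j=2^{4^j}$. All joint densities of $(X_{1:2},Y)$ are at most $1$, so the
joint version of (C) holds. With probability at least $(2N)^{-1/2}$, an observation
has $X_1\in I_j$ for some $j$ with $4^j\ge2N$. The sample therefore contains such
an observation with probability tending to one. Choose $m$ with
$m-1\le n_jY<m$ for that observation. The conditional likelihood of $(j,m)$ is then
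at least $(n_j/2)4^{-(N-1)}\ge2$, whereas that of $W_0$ is $1$. So the MLE
satisfies $\Prob(d(\hW,[W_0])\ge1)\to1$.

\end{document}
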